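# Feature Selection via Sign Symmetry: Polynomial-Time Guarantees with Adversarial Redundant Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of features can be discarded safely when its conditional mutual information with the target is small. Finding such a set is the difficult part: if $k$ out of $d$ features matter, exhaustive search takes time $d^{\Theta(k)}$, and known polynomial-time methods restrict the dependence among all the features. We show that, for almost every target function, the irrelevant features need no restriction at all. Let the target be a random function of $k=\Theta(\log d)$ binary features whose min-entropy is at least $0.51k$, and let the other features depend on them arbitrarily. We give a deterministic polynomial-time filter that selects polylogarithmically many features, with inverse-polylogarithmic loss of information and of accuracy. The result tolerates label noise, and a variant handles every Markov random field of bounded width. The method rests on a linear program whose value certifies that an individual feature can be eliminated. We also show that the guarantee cannot hold for all distributions unless sparse noisy parities are easy to learn.

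## I. Introduction

High-dimensional datasets often contain a few features that determine the target and many others that merely echo them. The latter may be duplicates, noisy measurements, or complicated functions of several relevant features at once. Filter methods try to remove them before any model is trained, usually by scoring features with the mutual information or the *conditional mutual information* (CMI) [1], [2].

Beraha et al. [3] justified this score by proving that the CMI of the discarded features bounds the increase of the ideal prediction error. This tells a greedy search when it may stop. It does not ensure that the search stops with few features, or that the scores can be estimated from a feasible amount of data. Such a guarantee is unlikely in the worst case, since the task includes learning *juntas*, i.e., functions of $k$ unknown variables [4], [5]. It is therefore natural to ask whether *typical* targets are easy. If the features are independent and uniform, they are: the relevant features of a random function are those correlated with it. With dependent features this test fails, because an irrelevant feature can be more informative than every relevant one.

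In this paper, we prove that typical targets remain easy *however the irrelevant features are generated*. Our only distributional requirement is that the relevant features have min-entropy rate above one half. Section II describes the model. Section III contains the key idea. Multiplying the target by a relevant feature turns a random table into another random table, so it cannot move a well-concentrated score (Section III-A). We construct a score that is initially much larger than its fluctuations (Section III-B), and that collapses when the target is multiplied by a suitable product of high-entropy features (Section III-C). One of the factors must then move the score, and this factor is certifiably not relevant (Section III-D). Section IV turns the certificate into polynomial-time algorithms and proves our main result, Theorem 5. Section V discusses earlier work.

## II. Preliminaries

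The features are $X\in\{-1,1\}^d$ and the target is $Y\in[-1,1]$. Discrete features with more values can be encoded in binary. An unknown set $S$ of $k\ge1$ features is called *relevant*, and we write $Z=X_S$. The data are $N$ i.i.d. pairs $(x_n,y_n)$.

### A. Notation

For a set $A$ of features with complement $\bar A$, the score of [3] is
$$\nu(A)=I(Y;X_A\mid X_{\bar A}).$$
We write $\chi_U(x)=\prod_{j\in U}x_j$. Empirical probabilities and averages are $\hat P$ and $\hat{\mathbb E}$, and $\|\cdot\|$ is the Euclidean norm.

We use the bounded differences inequalities [6, Cor. 3.2 and Thm. 6.2]. If a function $F$ of independent variables changes by at most $c_i$ when the $i$-th variable changes, then
$$\operatorname{Var}F\le\tfrac14\sum_i c_i^2,\qquad \Pr\big(|F-\mathbb EF|>\lambda\big)\le2e^{-2\lambda^2/\sum_i c_i^2}.\tag{1}$$

### B. Random Tables

An adversary first fixes $S$ and the distribution of $X$. The conditional law of the target is then drawn at random. For each $z\in\{-1,1\}^k$, an *entry* $Q_z$ specifies the law of $Y$ given $X=x$ for all $x$ with $x_S=z$. Let $m(x)$ be the resulting conditional mean. We call $(Q_z)$ a *random table of strength* $s\in(0,1]$ if:

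1. the entries are independent;
2. the distribution of each entry is unchanged when $Y$ is replaced by $-Y$;
3. $\mathbb E[m(x)m(x')]\ge s^2$ whenever $x_S=x'_S$.

**Example 1.** The following are random tables.

- $Y=\xi(X_S)$ for a uniformly random Boolean function $\xi$. Here $s=1$.
- The same label, flipped with an arbitrary probability $\eta(X)\le(1-s)/2$, where $\eta$ is fixed before $\xi$.
- A binary target whose probabilities $\Pr(Y=1\mid X_S=z)$ are independent and uniform on $[0,1]$. Here $s^2=1/3$.

Condition on $x_1,\dots,x_N$ and group the labels into *blocks* according to the value of $(x_n)_S$. The blocks are then independent, each block is symmetric under a change of sign, and
$$\mathbb E[y_ny_{n'}]\ge s^2\quad\text{for $n,n'$ in the same block}.\tag{2}$$
For $n=n'$, this follows from Jensen's inequality.

## III. Feature Selection via Sign Symmetry

Throughout this section the points $x_1,\dots,x_N$ are fixed. Probabilities refer to the table and the labels.

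Let $V_r$ be the space of polynomials of degree at most $r$ in all $d$ features. Its dimension is at most $D=(d+1)^r$.

Fix a threshold $\tau\in(0,1)$. A set $T$ of features partitions the sample into *cells* according to the value of $X_T$. A cell is *heavy* if its empirical mass exceeds $\tau$, and *light* otherwise. Let $w_T$ be the indicator of the light cells, and define the vector
$$a_T(z)=\hat{\mathbb E}\big[w_T\,\mathbf 1\{Z=z\}\big].$$
For $U\subseteq T$, our score is
$$F_T(U)=\max\Big\{\hat{\mathbb E}\,[\,Y\,w_T\,\chi_U\,g\,]\;:\;g\in V_r,\ \ |g(x_n)|\le1\text{ for all }n\Big\}.\tag{3}$$
This is the value of a linear program with at most $D$ variables and $2N$ constraints. Computing it requires no knowledge of $S$.

### A. Bounding the Effect of a Relevant Feature

We first show that relevant features change the score by little more than $\|a_T\|$.

**Theorem 1.** *Let $t\ge1$, $\delta\in(0,1)$ and $K=\sqrt{2\ln(2(2d+1)^t/\delta)}$. With probability at least $1-\delta$, for all $U\subseteq T$ with $|T|\le t$,*
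$$|F_T(U)-\mathbb EF_T(U)|\le K\|a_T\|.\tag{4}$$
*On this event, every $i\in(S\cap T)\setminus U$ satisfies*
$$|F_T(U\cup\{i\})-F_T(U)|\le2K\|a_T\|.\tag{5}$$

*Proof.* The feasible set in (3) does not depend on the labels. Changing the labels of block $z$ changes the objective of every feasible $g$ by at most $2a_T(z)$. By (1), inequality (4) fails for a given pair $(T,U)$ with probability at most $2e^{-K^2/2}$. There are at most $(2d+1)^t$ pairs, which proves the first claim.

Next, $F_T(U\cup\{i\})$ equals $F_T(U)$ computed with the labels $y_nx_{n,i}$. If $i\in S$, this substitution multiplies the whole of block $z$ by the sign $z_i$, so it preserves the joint law of the labels. The two scores have the same expectation, and (5) follows from (4). ∎

Since the statement is uniform in $T$ and $U$, these sets may be chosen after looking at the labels.

### B. Bounding the Initial Score

We call a nonzero, nonnegative vector $a$ *$h$-spread* if $\max_z a(z)^2\le e^{-h}\|a\|^2$. For a spread vector, the score can be made much larger than its fluctuations.

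**Theorem 2.** *Let $v\ge2$, and set*
$$h=2vr\ln(4k),\qquad R=\frac{s^2\,(v/2)^{r/2}}{3\sqrt k}.$$
*If $a_T$ is $h$-spread, then $\mathbb EF_T(\emptyset)\ge(R-1)\|a_T\|$.*

*Proof.* Write $a=a_T$ and $F=F_T(\emptyset)$. Consider the distribution $\mu(z)=a(z)^2/\|a\|^2$ on $\{-1,1\}^k$. We first construct a kernel $\kappa(z,u)$, of degree at most $r$ in $u$, such that
$$\mathbb E_{z\sim\mu}\,\kappa(z,z)\ge\tfrac34v^r,\qquad \mathbb E_{z\sim\mu}\,\kappa(z,u)^2\le(2v)^r\quad\text{for all }u\in\{-1,1\}^k.\tag{6}$$

*The kernel.* For $z$ in the support of $\mu$, let $q_i=\mu(z_i\mid z_1,\dots,z_{i-1})$ and
$$\Delta_i=z_i-\mathbb E_\mu[z_i\mid z_{<i}]=2(1-q_i)z_i.$$
These are martingale differences with $z_i\Delta_i=|\Delta_i|\le2$. Moreover,
$$\mathbb E_\mu[\Delta_i^2\mid z_{<i}]=4q_i(1-q_i)=\mathbb E_\mu\big[|\Delta_i|\;\big|\;z_{<i}\big].\tag{7}$$
Scan $i=1,\dots,k$ and cut the indices into consecutive intervals, closing an interval as soon as its sum of $|\Delta_i|$ reaches $v$. Let $J_1,\dots,J_r$ be the first $r$ intervals; the last ones may be incomplete or empty. Their endpoints are stopping times, and on each of them the sum of $|\Delta_i|$ is at most $v+2\le2v$. Define
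$$\kappa(z,u)=\prod_{b=1}^r\ \sum_{i\in J_b}\Delta_i\,u_i .$$

Fix $u$ and condition on the coordinates preceding $J_b$. This determines the first $b-1$ factors. By orthogonality of martingale differences and (7), the $b$-th factor has conditional second moment equal to the conditional mean of $\sum_{i\in J_b}|\Delta_i|$, which is at most $2v$. Applying this for $b=r,\dots,1$ gives the second inequality in (6).

For the first inequality, note that $\kappa(z,z)=\prod_b\sum_{i\in J_b}|\Delta_i|\ge0$. Each event $\{q_i<1/(4k)\}$ has $\mu$-probability at most $1/(4k)$. Hence, with probability at least $3/4$, all the $q_i$ are at least $1/(4k)$. In that case, convexity of $\ln(1/q)$ gives
$$\ln\frac1{q_i}\le\frac{1-q_i}{1-1/(4k)}\,\ln(4k)\le|\Delta_i|\ln(4k).$$
Since $\prod_iq_i=\mu(z)\le e^{-h}$, we get $\sum_i|\Delta_i|\ge2vr$. All $r$ intervals are then complete, and $\kappa(z,z)\ge v^r$. This proves (6).

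*The test polynomial.* Let $B_z=\hat{\mathbb E}[Yw_T\mathbf 1\{Z=z\}]$. These variables are independent and symmetric, $|B_z|\le a(z)$, and $\mathbb EB_z^2\ge s^2a(z)^2$ by (2). Define
$$g(u)=\sum_{z:\,a(z)>0}B_z\,\kappa(z,u),\qquad\|g\|_\infty=\max_{u\in\{-1,1\}^k}|g(u)|.$$
The function $x\mapsto g(x_S)$ belongs to $V_r$, so $F\cdot\|g\|_\infty\ge\sum_uB_u\,g(u)$. Taking expectations, the cross terms vanish, and (6) gives
$$\mathbb E\big[F\,\|g\|_\infty\big]\ge\sum_z\mathbb E[B_z^2]\,\kappa(z,z)\ge\tfrac34s^2v^r\|a\|^2.\tag{8}$$

By Hoeffding's lemma and (6), each $g(u)$ is sub-Gaussian with variance proxy $\sigma^2=(2v)^r\|a\|^2$. Thus $\mathbb E\exp(g(u)^2/(4\sigma^2))\le\sqrt2$. Summing over $u$ and applying Jensen's inequality,
$$\mathbb E\|g\|_\infty^2\le4\sigma^2\ln\big(2^k\sqrt2\big)\le4.2\,k\,(2v)^r\|a\|^2.$$
The Cauchy–Schwarz inequality applied to (8) now yields $(\mathbb EF^2)^{1/2}\ge R\|a\|$. Finally, $F\ge0$ and $\operatorname{Var}F\le\|a\|^2$ by (1), so $\mathbb EF\ge(R-1)\|a\|$. ∎

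The constraint $|g|\le1$ in (3) is what makes these two theorems work together. Raising the degree $r$ increases the score, while the fluctuation bound in Theorem 1 does not depend on $r$.

### C. Bounding the Final Score

On light cells, a suitable product of features destroys the correlation with every low-degree polynomial.

**Theorem 3.** *For every dataset and every $T$, one can compute, in time polynomial in $N$ and $D$, a set $U\subseteq T$ with $F_T(U)\le\sqrt{\tau D}$.*

*Proof.* Let $(\phi_b)$ be an orthonormal basis of $V_r$ in $L^2(\hat P)$. Every feasible $g$ has $\hat{\mathbb E}g^2\le1$, so
$$F_T(U)^2\le E(U):=\sum_b\hat{\mathbb E}[Yw_T\chi_U\phi_b]^2.$$
For a uniformly random $U\subseteq T$, the mean of $\chi_U(x)\chi_U(x')$ is $\mathbf 1\{x_T=x'_T\}$. Therefore, by Cauchy–Schwarz,
$$\mathbb E_UE(U)=\sum_b\sum_{C\text{ light}}\hat{\mathbb E}[Y\phi_b\mathbf 1_C]^2\le\sum_b\sum_{C\text{ light}}\hat P(C)\,\hat{\mathbb E}[\phi_b^2\mathbf 1_C]\le\tau D.$$
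The quantity $E(U)$ is an explicit linear combination of the $N^2$ products $\chi_U(x_n)\chi_U(x_{n'})$. Its conditional mean, given the membership of some features in $U$, is thus computable in polynomial time. We fix the memberships one at a time without ever increasing this mean. ∎

### D. The Elimination Rule

The three bounds suggest the following procedure.

**Eliminate$(T)$.** Compute the set $U=\{j_1,\dots,j_m\}$ of Theorem 3, and let $U_\ell=\{j_1,\dots,j_\ell\}$ and $U_0=\emptyset$. Return a feature $j_\ell$ that maximizes the drop $F_T(U_{\ell-1})-F_T(U_\ell)$.

**Theorem 4.** *With $K$, $h$ and $R$ as above, suppose that $R\ge6Kt$. With probability at least $1-\delta$, Eliminate$(T)$ returns a feature of $T\setminus S$, simultaneously for all sets $T$ such that*
$$|T|\le t,\qquad\|a_T\|^2\ge\tau D,\qquad a_T\text{ is $h$-spread}.\tag{9}$$

*Proof.* Work on the event of Theorem 1. By Theorem 2 and (4), $F_T(\emptyset)\ge(R-1-K)\|a_T\|$. By Theorem 3, $F_T(U)\le\|a_T\|$. Since $K,t\ge1$, the total drop is at least
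$$(R-2-K)\|a_T\|\ge3Kt\|a_T\|.$$
Hence $U$ is nonempty, and the largest single drop is at least $3K\|a_T\|$. By (5), the feature that causes it is not in $S$. ∎

Theorem 4 is non-asymptotic and assumes nothing about the dependence among the features.

## IV. Algorithms

We now fix a constant $c\in(0,1/2]$ and write $L=\ln d$. Implicit constants depend only on $c$, and $d$ is large enough in terms of $c$. We assume that $\epsilon\le1/6$ and
$$k,\quad 1/s,\quad 1/\epsilon,\quad \ln(1/\delta)\ \le\ L^{1/c}.\tag{10}$$
We choose $r=\lceil36/c^2\rceil$ and $v=L^{c/2}$, so that $D$ is polynomial in $d$. Whenever $t=O(L^{3/c})$, we have $K=O(L^{2/c})$ and $Kt=O(L^{5/c})$, whereas $R=\Omega(L^{6/c})$. Consequently,
$$R\ge6Kt\qquad\text{and}\qquad h=o(L^c).\tag{11}$$

The first algorithm alternates a forward phase, which ignores the labels, with one backward step. Let $M\le2^k$ be an upper bound on the number of values that $X_S$ can take. One may simply use $M=2^k$.

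**Algorithm 1 (Certified Backward Elimination).** Set $\tau=\epsilon^2/(MD)$ and $t=\lceil(k/\epsilon)\log_2(2/\tau)\rceil$. Start with the candidates $G=\{1,\dots,d\}$, and repeat:

- Set $T=\emptyset$. As long as some $j\in G$ satisfies
$$\sum_{C\text{ heavy cell of }T}\ \min_{b=\pm1}\hat P(C,\,X_j=b)>\epsilon/k,\tag{12}$$
add one such $j$ to $T$.
- If the light cells of $T$ have total mass at most $\epsilon$, output $T$ and stop.
- Otherwise, remove from $G$ the feature returned by Eliminate$(T)$. If no feature is returned, report failure.

The associated predictor minimizes the empirical loss separately on each heavy cell of $T$, and predicts $1$ elsewhere.

**Theorem 5.** *Let the target follow a random table of strength $s$, and assume (10). Let $X$ have any distribution such that $X_S$ takes at most $M$ values, where $M\ge\exp(L^c)$, and*
$$\max_z\Pr(X_S=z)\le M^{-1/2-c}.\tag{13}$$
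*With $N=\mathrm{poly}(d,M)$ samples, Algorithm 1 runs in time $\mathrm{poly}(d,M)$. With probability at least $1-3\delta$ over the table and the data, it outputs a set $T$ of $O((k/\epsilon)\log(dM))$ features such that:*

1. *$X_S$ can be recovered from $X_T$ with error probability at most $3\epsilon$;*
2. *if $Y$ is independent of $X$ given $X_S$, then $\nu(\bar T)\le H_b(3\epsilon)+3\epsilon\ln M$, where $H_b$ is the binary entropy;*
3. *for the squared loss or the zero-one loss, if the ideal predictor depends only on $X_S$, then the error of the learned predictor exceeds the ideal error by at most $13\epsilon$.*

*Proof. Size and running time.* Consider the empirical average of
$$\log_2\max\{\hat P(\text{cell of }x_n),\ \tau/2\}.$$
It starts at $0$, is at least $\log_2(\tau/2)$, and none of its terms increases when $T$ grows. When $j$ is added, the term of every point on the minority side of a heavy cell decreases by at least $1$. By (12), the average decreases by more than $\epsilon/k$. Hence $|T|\le t$. There are at most $d$ eliminations, and each solves at most $t+1$ linear programs of polynomial size. Moreover $t=O(L^{3/c})$, so (11) holds.

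*No relevant feature is removed.* If $N\ge3M\ln(M/\delta)$, a Chernoff bound shows that $\hat P(Z=z)\le2M^{-1/2-c}$ for all $z$, with probability at least $1-\delta$. Whenever Eliminate$(T)$ is called, $\sum_za_T(z)>\epsilon$. By Cauchy–Schwarz,
$$\|a_T\|^2\ge\frac{\epsilon^2}{M}=\tau D,\qquad\text{and so}\qquad\frac{\max_za_T(z)^2}{\|a_T\|^2}\le\frac{4M^{-2c}}{\epsilon^2}\le e^{-h}.$$
The last step uses $\ln M\ge L^c$, (10) and (11). Thus (9) holds at every call. By Theorem 4, except with probability $\delta$, every call removes a feature outside $S$. The algorithm therefore outputs some $T$, and at that time $S\subseteq G$.

*Recovery.* On each heavy cell of $T$, guess every coordinate of $X_S$ by its majority value. No $j\in S$ satisfies (12), so the guess is wrong on empirical mass at most $\epsilon$. Counting all other cells as errors, the empirical error is at most $2\epsilon$.

Such a rule is specified by at most $t$ features, at most $1/\tau$ cells, and $k$ bits per cell. The logarithm of the number of rules is therefore $\mathrm{poly}(d,M)$. By Hoeffding's inequality, for $N=\mathrm{poly}(d,M)$, the true and empirical errors of all these rules differ by at most $\epsilon$, with probability at least $1-\delta/2$. This proves item 1.

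*Information.* Under the hypothesis of item 2,
$$\nu(\bar T)=I(Y;X_S\mid X_T)\le H(X_S\mid X_T).$$
Item 2 follows from item 1 and Fano's inequality.

*Prediction.* Consider the predictors that take one value on each of at most $1/\tau$ cells of at most $t$ features, and the value $1$ elsewhere. For the squared loss, rounding the values to a grid of width $\epsilon/32$ changes the loss by at most $\epsilon/8$. The same counting argument then shows that all their true and empirical errors differ by at most $\epsilon/2$, with probability at least $1-\delta/2$.

Now compose the ideal predictor with the rule of item 1. The result is constant on each heavy cell of $T$. Since the loss is at most $4$, its excess error is at most $12\epsilon$. The empirical minimizer loses at most a further $\epsilon$. ∎

In particular, let $k=\Theta(\log d)$, and let $X_S$ have min-entropy at least $0.51k$ bits. Taking $\delta=e^{-L^2}$, **all but a $d^{-\omega(1)}$ fraction of the Boolean functions of $X_S$ are learned in polynomial time, whatever the other $d-k$ features are.**

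The relevant features may also be strongly redundant among themselves. For instance, (13) holds when $X_S$ is uniform on an arbitrary set of $M$ points.

We cannot ask for $S\subseteq T$ in general, because a relevant feature may have an exact copy. Item 1 does imply $S\subseteq T$ whenever no relevant feature can be predicted with error at most $3\epsilon$ from $t$ other features.

Condition (13) can be dropped when no feature is nearly determined by all the others. This is the case in every Markov random field of bounded width, regardless of its degree and of the order of its interactions.

**Algorithm 2 (Elimination for Positive Distributions).** Set $\tau=2^{-k}/D$ and $t=\lceil c^{-1}\ln(2/\tau)\rceil$. Start with $G=\{1,\dots,d\}$. While $|G|\ge t$, pick any $T\subseteq G$ of size $t$ and remove from $G$ the feature returned by Eliminate$(T)$, reporting failure if there is none. Output $G$.

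**Theorem 6.** *Let the target follow a random table of strength $s$, assume (10), and let $L^c\le k\le L/c$. Suppose that each feature takes each value with conditional probability at least $c$, given all the other features. With $\mathrm{poly}(d)$ samples and time, and with probability at least $1-2\delta$, Algorithm 2 outputs $O(\log d)$ features that include all of $S$.*

*Proof.* We have $t=O(L)$, so (11) holds. Let $p$ be the law of $Z$. Every cell of $t$ features has probability at most $(1-c)^t\le\tau/2$, and $p(z)\ge c^k$ for all $z$. There are at most $(2d)^t$ such cells. By Chernoff bounds, for $N=\mathrm{poly}(d)$, with probability at least $1-\delta$, all these cells are light and every $\hat P(Z=z)$ is within a factor $2$ of $p(z)$.

On this event $a_T(z)=\hat P(Z=z)$ at every call, so $\|a_T\|^2\ge2^{-k}=\tau D$. Flipping one coordinate of $z$ multiplies $p(z)$ by at least $c$. Summing around the most likely point gives $\|p\|^2\ge(1+c^2)^k\max_zp(z)^2$. Therefore
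$$\max_za_T(z)^2\le16(1+c^2)^{-k}\|a_T\|^2\le e^{-h}\|a_T\|^2,$$
because $k\ge L^c$. Thus (9) holds at every call, and Theorem 4 applies. ∎

### A. Necessity of a Distributional Condition

We now show that some assumption is needed, even for random tables. In the *$q$-sparse noisy parity* problem, one observes uniform points of $\{-1,1\}^n$, labeled by the product of $q$ unknown coordinates, with each label flipped with probability $1/10$. The best known algorithms for finding these coordinates take time $n^{\Omega(q)}$ [7].

**Theorem 7.** *Suppose that an algorithm achieves item 3 of Theorem 5 in time $\mathrm{poly}(d,2^k)$ for every distribution of $X$, with $k\le\log_2d$, $1/\epsilon=O(\log d)$ and success probability $0.9$. Then $q$-sparse noisy parity can be solved in polynomial time, with probability at least $2/3$, for some $q=\Theta(\log\log\log n)$.*

*Proof.* Let $q$ be the largest integer with $q\,2^{2^q}\le\log_2n$. Set $b=2^{2^q}$, $k=qb$ and $d=bn$, and split the features into $b$ groups of size $n$. To draw $X$, choose a group uniformly, make its features uniform, and set all other features to $1$. Let $S$ contain $q$ random features from each group. Let $Y$ be $\xi(X_S)$, flipped with probability $1/10$, for a uniformly random Boolean function $\xi$.

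Each group induces a restriction of $\xi$ to $q$ variables. These restrictions share only the value $\beta=\xi(1,\dots,1)$. Given $\beta$, they are independent, and each equals $\beta$ times the parity with probability $2/b$. Hence some group has this property with probability at least $1-e^{-2}$.

Given a parity instance, draw $\xi$ and place the randomly permuted instance in such a group, multiplying its labels by $\beta$. Choose the relevant features of the other groups at random and simulate their examples. This reproduces the model above.

Run the algorithm with $13\epsilon=1/(100b)$. The excess error of a classifier is $0.8$ times its probability of disagreeing with $\xi(X_S)$. On the chosen group, the output therefore disagrees with the signed parity on at most a $1/80$ fraction of the points. Flipping a coordinate of a random point then changes the output with probability at least $39/40$ if the coordinate is in the parity, and at most $1/40$ otherwise. Sampling identifies the coordinates. ∎

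## V. Related Works

Greedy selection by CMI and Markov blanket discovery are studied in [1], [2], and the connection with the ideal error is established in [3]. The correctness of blanket discovery usually rests on *faithfulness*. This property holds for almost all parameters [8], but its quantitative version, which finite-sample analyses need, can fail on a large part of the parameter space [9]. Lee et al. [10] relax faithfulness by searching over tuples of bounded size. Our analysis makes no such assumption about the irrelevant features and does not require a unique Markov blanket.

For worst-case juntas, the algorithms of [5], [7] take time $d^{\Omega(k)}$ even on uniform features. Vardi [11] rules out polynomial-time distribution-free learning of logarithmic juntas under a subexponential LWE assumption.

The closest positive results perturb the features rather than the target. Logarithmic juntas are learnable in polynomial time under smoothed product distributions [12], [13]. Chandrasekaran and Klivans [14] extend this to Markov random fields of bounded width and logarithmic degree, with a smoothed external field and a graph that is known or learned first. These results cover every target, but they constrain the joint law of all $d$ features. Theorem 5 covers almost every target and constrains only the marginal of the $k$ relevant features. Theorem 6 needs no smoothing, no degree bound and no graph.

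Random decision trees are learnable under the uniform distribution [15], and learning most concepts of a class is formalized in [16]. When the distribution may depend on the target, several random concept classes are hard for statistical queries [17]. In our model the distribution is fixed first. To the best of our knowledge, no earlier polynomial-time algorithm learns random logarithmic juntas in the presence of adversarial irrelevant features.

Several of our tools are classical. The score (3) is a weighted Rademacher average, and its concentration is standard [18]. The random test polynomial in Theorem 2 follows the Kahane–Salem–Zygmund method [19]. Symmetry also underlies knockoffs [20], which exploit an invariance of the *irrelevant* features and need the law of $X$. We exploit an invariance of the *relevant* features, which comes from the table.

## VI. Discussion and Conclusion

We showed that, for a typical target, a small feature set with a small CMI loss can be found in polynomial time, even when an adversary designs the redundant features. The method never ranks features by how informative they are. It removes a feature only when a symmetry of the target proves that the feature is not relevant.

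The result is not fully distribution-free. Theorem 7 gives evidence that some condition is unavoidable, but we do not know whether the exponent $1/2$ in (13) can be replaced by an arbitrary positive constant. The accuracy is inverse-polylogarithmic, and the selected set is larger than $S$ by a factor $O(\log(dM)/\epsilon)$. Finally, the degree of the polynomial running time is large. Our contribution is theoretical, and a practical version of the elimination rule remains to be found.
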